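# Redundant Change Points in the Variational Time-Varying Hidden Markov Model: Exponential Localization and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-varying hidden Markov model (TV-HMM) is fitted with $M$ change points to a sequence that has only $K<M$. We determine when the $r=M-K$ redundant points are harmless, for any regular exponential family with $d$ parameters. If $rd>2$, the variational posterior places every fitted point within $O_p(1)$ observations of a true change point or an end of the sequence, with exponential tails. The bound is uniform in $M$ and holds at every iteration of coordinate ascent from a dynamic programming start. If $rd\le2$, it fails for the maximizer of the evidence lower bound. The exact posterior has the same threshold, but its tails are polynomial, with exponent exactly $\min\{d/2,\ rd/2-1\}$.

## 1 Introduction

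The number of change points in a sequence is rarely known. The TV-HMM of [S] fits too many, models their locations as a Markov chain, and relies on variational message passing to dispose of the surplus.

Theorem 1 of [S], as formulated in its Appendix C, treats Gaussian data, uniform transitions, a fixed $M$, and one round of messages from an equispaced start. Let $x$ be the number of observations between a candidate location and its target. The theorem gives that location a probability exponentially small in $x$ for $K$ "junction" points. For the redundant points it gives only order $1/x$.

That theorem also assumes that a time interval $[m,n]\subset[0,T]$ holds order $N^{(n-m)/T}$ of the $N$ observations. These counts are not additive, since each half of $[0,T]$ would hold order $\sqrt N$. It therefore does not cover an ordinary sample $y_1,\dots,y_N$.

We keep the model, the uniform transitions and the coordinate updates, and prove the following for an ordinary sample.

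- **Exponential localization of all $M$ points when $rd>2$.** The result holds at every iteration and for arbitrary $M$. It allows exponential families and regimes as short as $C\log N$.
- **A matching converse.** Localization fails when $rd\le2$.
- **The tail exponent of the exact posterior.** The exact posterior has polynomial tails, so the exponential rate is produced by the variational approximation.

Our only change to the procedure is its initialization. **Proposition 1** shows that the one-round conclusion of [S] is false for an ordinary sample with the equispaced start. Appendix A.1 discusses other work and the origins of our tools.

## 2 The Overfitted TV-HMM

### 2.1 Model

Let $f_\theta(y)=\exp\{\theta\cdot\phi(y)-A(\theta)\}$ be a minimal exponential family with open natural parameter space $\Theta\subset\mathbb R^d$. Then $\Theta$ is convex, and $A$ is smooth with positive definite Hessian. The Normal mean-variance shift model $\mathcal N(u,\Lambda^{-1})$ on $\mathbb R^D$ has $d=D(D+3)/2$. Poisson and exponential sequences have $d=1$.

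Intervals of time are sets of integers. With $t_0=0$ and $t_{M+1}=N$, the fitted model is
$$
t_i\mid t_{i-1}\sim\mathrm{Unif}\{t_{i-1},\dots,N\}\ \ (i\le M),\qquad \theta_i\overset{iid}{\sim}\pi,\qquad y_n\sim f_{\theta_i}\ \text{ for } n\in I_i=(t_{i-1},t_i].
$$
Segments may be empty. The prior of $\mathbf t=(t_1,\dots,t_M)$ is
$$
p(\mathbf t)=\prod_{i=0}^{M-1}w(t_i),\qquad w(n)=\frac1{N-n+1}.
$$
For an interval $I$, write $L_I(\theta)=\prod_{n\in I}f_\theta(y_n)$, $Z(I)=\int L_I\,d\pi$ and $d\pi_I=L_I\,d\pi/Z(I)$. The exact posterior is $\Pi(\mathbf t)\propto p(\mathbf t)\prod_iZ(I_i)$.

### 2.2 Inference

The variational distribution is $Q=Q(\mathbf t)\prod_{i=1}^{M+1}Q_i(\theta_i)$ with $Q_i\in\mathcal G$. The class $\mathcal G$ is either unrestricted or, in the Normal model, the class of products $Q(u)Q(\Lambda)$ used in [S]. Put
$$F(G,I)=\log Z(I)-\mathrm{KL}(G\|\pi_I).$$
The evidence lower bound (ELBO) is
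$$
\mathcal L(Q)=\sum_{\mathbf t}Q(\mathbf t)\Big[\log\frac{p(\mathbf t)}{Q(\mathbf t)}+\sum_iF(Q_i,I_i)\Big].\tag{1}
$$
Given the $Q_i$, it is maximized by the Markov chain that sum-product message passing computes:
$$
Q(\mathbf t)=p(\mathbf t)\exp\Big\{\sum_iF(Q_i,I_i)-\mathcal L(Q)\Big\}.\tag{2}
$$

**Algorithm 1.**

1. Let $G_\emptyset=\pi$. For nonempty $I$, let $G_I=\pi_I$ if $\mathcal G$ is unrestricted, and let $G_I$ be the law (7) otherwise.
2. By dynamic programming, maximize $\log p(\mathbf t)+\sum_iF(G_{I_i},I_i)$ over $\mathbf t$. Call the maximum $\mathcal L_0$, and set $Q_i=G_{I_i}$ at a maximizer.
3. Alternate update (2) with the coordinate updates of the $Q_i$.

Given the segment scores, Step 2 takes $O(MN^2)$ operations, as does one round of message passing.

Call $Q$ **admissible** if it satisfies (2) and $\mathcal L(Q)\ge\mathcal L_0$. Coordinate ascent never decreases the ELBO, so the output of every round of message passing in Algorithm 1 is admissible. So is every global maximizer of the ELBO.

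### 2.3 Theoretical Analysis

**A1:** The observations $y_1,\dots,y_N$ are independent and $N\ge2$. There are integers $0=T_0<\dots<T_{K+1}=N$ such that $y_n\sim f_{\theta_k^*}$ on $(T_{k-1},T_k]$, with $\theta_k^*\ne\theta_{k+1}^*$. Put $\Delta_k=T_k-T_{k-1}$ and $\Delta=\min_k\Delta_k$.

**A2:** The prior $\pi$ is a probability measure with a positive continuous density on $\Theta$. For the product class $\mathcal G$, it is the Normal and Wishart prior of Appendix B.

**A3:** The fitted number $M$ is any integer larger than $K$ and may depend on $N$. Put $r=M-K$ and
$$\gamma=\min\{d/2,\ rd/2-1\}.$$

**A4:** The family, $\pi$, $K$ and the $\theta_k^*$ are fixed. Positive constants $c,C$ may depend on them and on the fixed parameters of a statement. They never depend on $N$, $M$ or the $T_k$.

Let $\rho(\mathbf t)$ be the Hausdorff distance between $\{t_0,\dots,t_{M+1}\}$ and $\{T_0,\dots,T_{K+1}\}$.

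**Theorem 1.** *Assume A1–A4.*

*(i) Let $rd>2$ and $\varepsilon\in(0,1)$. There are $c,C$ such that, if $\Delta\ge C\log N$, the following holds with probability at least $1-\varepsilon$. For every admissible $Q$ there is a nondecreasing map $\kappa:\{1,\dots,M\}\to\{0,\dots,K+1\}$, whose range contains $1,\dots,K$, such that*
$$
Q\Big(\max_{1\le i\le M}|t_i-T_{\kappa(i)}|\ge x\Big)\le Ce^{-c\min\{x,\Delta\}}\qquad\text{for all }x\ge0.\tag{3}
$$
*If also $r\ge2$, then $\kappa(i)=\min\{i,K+1\}$.*

*(ii) Let $rd\le2$ and $\Delta\to\infty$. For each fixed $x$, $Q(\rho\le x)\to0$ in probability, uniformly over all $Q$ that satisfy (2) and $\mathcal L(Q)\ge\sup\mathcal L-1$.*

When $r\ge2$ in part (i), the first $K$ points find the true changes and all the others move to the end of the sequence. In the Normal mean-variance model, part (ii) applies only when $D=1$ and $M=K+1$.

**Corollary 1.** *Let $r\ge2$, $rd>2$ and $\Delta/\log N\to\infty$. Let $\hat T_i$ be a median of $t_i$ under an admissible $Q$, and let $\hat K=\#\{i:\hat T_i<N-\log N\}$. Then $\mathbb P(\hat K=K)\to1$ and $\max_{k\le K}|\hat T_k-T_k|=O_p(1)$.*

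Indeed, (3) puts every median within a constant of $T_{\min\{i,K+1\}}$. One may take $M=\lceil\log N\rceil$, so no bound on $K$ has to be known.

**Theorem 2.** *Assume A1–A4.*

*(i) Let $rd>2$, $0\le b<\gamma$ and $\varepsilon\in(0,1)$. There are $c,C$ such that, if $\Delta\ge C\log N$, then with probability at least $1-\varepsilon$,*
$$
cx^{-\gamma}\le\Pi(\rho\ge x)\le Cx^{-b}\qquad\text{for all integers }1\le x\le\Delta/8.
$$

*(ii) If $rd\le2$ and $\Delta\to\infty$, then $\Pi(\rho\le x)=O_p(1/\log\Delta)$ for each fixed $x$.*

**Proposition 1.** *In the Normal model, let $M>K\ge1$ be fixed, and let $T_1/N$ tend to a limit in $(2/(M+1),1)$. Let $\hat\theta_i$ be the maximum likelihood estimate on the $i$-th of $M+1$ equal blocks, and let $Q(\mathbf t)\propto p(\mathbf t)\prod_iL_{I_i}(\hat\theta_i)$. Then $Q(|t_1-T_1|\le x)=O_p(1/N)$ for each fixed $x$.*

## A Preliminary

### A.1 Earlier Change Point and Overfitting Results

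**Exact posteriors:** Lian (2008) proves consistency for the number of changes in Gaussian step regression with known variance and a bounded number of segments. His optimal location rate uses a prior that forbids short segments. Our prior allows segments of any length, and short ones determine the threshold.

**Marginal likelihood:** Du, Kao and Kou (2016) maximize the marginal likelihood by dynamic programming and study the resulting point estimate. Step 2 of **Algorithm 1** adapts their device.

**MICH:** Berlind, Cappello and Madrid Padilla (2025) fit stacked single-change models variationally. Their localization theorems are optimal up to logarithms and concern a single change.

**Minimax theory:** For univariate means, Wang, Yu and Rinaldo (2020) show that spacing of order $\log N$ is needed in general when jumps are fixed. Verzelen et al. (2023) obtain optimal rates with shrinking jumps and growing $K$. We keep the jumps and $K$ fixed, as [S] does, and do not address that regime.

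**Overfitted mixtures:** Rousseau and Mengersen (2011) show that surplus mixture components are emptied when the Dirichlet parameter is below $d/2$. Wang and Yang (2024) prove a variational counterpart. These works suggested looking for a threshold. We know of no earlier threshold, tail exponent, or exponential variational bound of the above kind for overfitted change point models.

**Tools:** Summing fractional powers of prior masses is an idea from Bayesian consistency theory (Walker, 2004). Bounding random partition functions by fractional moments is standard for pinning models (Derrida et al., 2009).

### A.2 Variational Inference

We use two standard facts. Whenever its terms are finite,
$$
F(G,I)=\mathbb E_G\log L_I(\theta)-\mathrm{KL}(G\|\pi)\le\log Z(I).\tag{4}
$$
For probability measures $G,H$ and any event $B$, the data processing inequality gives
$$
\mathrm{KL}(G\|H)\ge G(B)\log\frac1{H(B)}-\log2.\tag{5}
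$$

Let $\theta^*(n)$ be the true parameter at time $n$, and put
$$
X_I(\theta)=\prod_{n\in I}\frac{f_\theta(y_n)}{f_{\theta^*(n)}(y_n)},\qquad R(I)=\int X_I\,d\pi.
$$
The $R(I)$ have mean one and are independent over disjoint intervals.

Let $\mathbf t^*=(T_1,\dots,T_K,N,\dots,N)$, so that $p(\mathbf t^*)=\prod_{k=0}^Kw(T_k)$. Define
$$
\omega=p(\mathbf t^*)\prod_{k=1}^{K+1}\Delta_k^{-d/2},\qquad W(\mathbf t)=\frac{p(\mathbf t)}{\omega}\prod_iR(I_i),\qquad \tilde{\mathcal L}=\mathcal L-\log\Big(\omega\prod_{n=1}^Nf_{\theta^*(n)}(y_n)\Big).
$$
We regard $W$ as a measure on configurations. Then $\Pi\propto W$, and (2) becomes
$$
Q(\mathbf t)=W(\mathbf t)\exp\Big\{-\tilde{\mathcal L}(Q)-\sum_i\mathrm{KL}(Q_i\|\pi_{I_i})\Big\}.\tag{6}
$$
A lower bound on the ELBO therefore makes $W$ dominate $Q$ pointwise. The divergence terms will supply the exponential tails.

## B Normal Mean-Variance Shift Model and Initialization

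For the product class, the prior is $\pi=\mathcal N(0,\beta^{-1}\mathbf I)\otimes\mathcal W(\nu_0,V_0)$ with $\nu_0>D-1$. If $I$ has length $n\ge1$, sample mean $\bar y$ and sample covariance $\hat\Sigma$ (with divisor $n$), set
$$
G_I=\mathcal N(\bar y,n^{-1}\mathbf I)\otimes\mathcal W\big(\nu_0+n,\ (V_0^{-1}+n\hat\Sigma+\mathbf I)^{-1}\big).\tag{7}
$$
The next two lemmas cover both choices of $\mathcal G$.

**Lemma 1.** *There is $\delta_0>0$ such that, for each $n\ge1$ and each $\theta$ within $\delta_0$ of a true parameter, some nonrandom $G_{\theta,n}\in\mathcal G$ satisfies*
$$
F(G_{\theta,n},I)\ge\log L_I(\theta)-\tfrac d2\log n-C(1+|I|/n)\qquad\text{for all }I.
$$
*In particular, $R(I)\ge c|I|^{-d/2}$ for every nonempty $I$ inside a true regime.*

**Proof:** Take the uniform law on a cube of side $cn^{-1/2}$ centred at $\theta$, with $c$ small. For the product class, form the cube in the coordinates given by $u$ and the upper triangle of $\Lambda$.

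In both cases the natural parameter has mean $\theta$. In the second case this holds because it is linear in $(\Lambda u,\Lambda)$, and $u$ and $\Lambda$ are independent. Taylor's formula gives $\mathbb E_GA\le A(\theta)+C/n$. Assumption A2 gives $\mathrm{KL}(G\|\pi)\le\frac d2\log n+C$. Now apply (4). For the last claim, take $n=|I|$ and $\theta$ equal to the true parameter. □

**Lemma 2.** *With probability at least $1-C/\Delta$, every admissible $Q$ has $\tilde{\mathcal L}(Q)\ge-C$.*

**Proof:** Evaluate the objective of Step 2 at $\mathbf t^*$. Since $F(\pi,\emptyset)=0$, it suffices to show, for each true regime $I$ with length $n=\Delta_k$, that
$$F(G_I,I)\ge\log L_I(\theta_k^*)-\tfrac d2\log n-C.$$
For $G_I=\pi_I$ this follows from **Lemma 1**.

In (7), the Wishart factor is the prior tilted by $\exp\{\mathbb E_u\log L_I(u,\Lambda)\}=L_I(\bar y,\Lambda)e^{-\operatorname{Tr}\Lambda/2}$. Hence
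$$
F(G_I,I)=-\mathrm{KL}\big(\mathcal N(\bar y,n^{-1}\mathbf I)\,\|\,\mathcal N(0,\beta^{-1}\mathbf I)\big)+\log\int L_I(\bar y,\Lambda)e^{-\operatorname{Tr}\Lambda/2}\,\mathcal W(d\Lambda;\nu_0,V_0).
$$
By Chebyshev's inequality, with probability at least $1-C/n$ the pair $(\bar y,\hat\Sigma)$ lies in a fixed small neighbourhood of its true value. There the divergence is at most $\frac D2\log n+C$.

Restrict the integral to a ball of radius $cn^{-1/2}$ around the maximizer $\hat\Sigma^{-1}$. This ball has prior mass at least $cn^{-D(D+1)/4}$. By Taylor's formula, the integrand on it is at least $c\max_\theta L_I(\theta)$. Finally, $D/2+D(D+1)/4=d/2$. □

## C Proof of Theorem 1

We first bound the contribution of one segment, then sum over segmentations, and finally apply (6). We repeatedly use $(\sum a_j)^s\le\sum a_j^s$ for $a_j\ge0$ and $0<s<1$.

For a nonempty interval $I=(a,a']$, let $J$ be its longest intersection with a true regime, taking the leftmost in case of ties. Let $\theta_I^\circ$ be the parameter of that regime. Note that $|J|\ge|I|/(K+1)$. Define
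$$
R_\delta(I)=\int_{|\theta-\theta_I^\circ|>\delta}X_I\,d\pi,\qquad h(I)=\sum_{k:\,a<T_k<a'}\min\{T_k-a,\ a'-T_k,\ \Delta\}.
$$
Note also that $h(I)\le K|I|$.

**Lemma 3.** *For $s\in(0,1)$ and $\delta>0$ there are $c,C$ such that every nonempty $I$ satisfies*
$$
\mathbb E R_\delta(I)^s\le Ce^{-c|I|},\tag{8}
$$
$$
\mathbb E R(I)^s\le C|I|^{-sd/2}e^{-ch(I)}.\tag{9}
$$

**Proof:** Write $n=|I|$ and $\theta^\circ=\theta^\circ_I$. Decreasing $\delta$ increases $R_\delta$. We may therefore assume that the closed $2\delta$-balls around the true parameters lie in $\Theta$. On their convex hull, the eigenvalues of $\nabla^2A$ are bounded above and away from zero.

*Proof of (8).* Put
$$\Psi(\theta)=A(\theta)-A(\theta^\circ)-\nabla A(\theta^\circ)\cdot(\theta-\theta^\circ),\qquad S=\sum_{j\in J}\big(\phi(y_j)-\nabla A(\theta^\circ)\big).$$
Then $\log X_J(\theta)=(\theta-\theta^\circ)\cdot S-|J|\Psi(\theta)$. By strict convexity, $\Psi(\theta)\ge c_1|\theta-\theta^\circ|$ whenever $|\theta-\theta^\circ|\ge\delta$, for some $c_1>0$.

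On the event $\{|S|\le c_1|J|/2\}$, we thus have
$$R_\delta(I)\le e^{-c_1\delta|J|/2}\int X_{I\setminus J}\,d\pi,$$
and the integral has $s$-th moment at most one.

The complementary event has probability at most $Ce^{-c|J|}$ by Chernoff's bound. By Hölder's inequality and $\mathbb ER(I)=1$, it contributes at most $(Ce^{-c|J|})^{1-s}$. This proves (8).

*Proof of (9).* Cut the $\delta$-ball around $\theta^\circ$ into cells $B$ using a grid of cubes of diameter $\delta n^{-1/2}$. Discard null cells and choose $\theta_B\in B$. Then $\pi(B)\le Cn^{-d/2}$, and
$$
\int_BX_I\,d\pi=\pi(B)X_I(\theta_B)H_B,\qquad H_B=\frac1{\pi(B)}\int_B\frac{L_I(\theta)}{L_I(\theta_B)}\,\pi(d\theta).
$$
Jensen's inequality gives
$$
\mathbb E[X_I(\theta_B)H_B^2]\le\sup_{\theta\in B}\exp\{n[A(2\theta-\theta_B)-2A(\theta)+A(\theta_B)]\}\le C.
$$
Write $(XH)^s=X^{s/2}(XH^2)^{s/2}$ and put $\sigma=s/(2-s)\in(0,1)$. Hölder's inequality yields
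$$
\mathbb E[X_I(\theta_B)H_B]^s\le C\big(\mathbb EX_I(\theta_B)^\sigma\big)^{1-s/2}.
$$
By independence and strong convexity,
$$
-\log\mathbb EX_I(\theta_B)^\sigma=\sum_{j\in I}\Big[\sigma A(\theta_B)+(1-\sigma)A(\theta^*(j))-A\big(\sigma\theta_B+(1-\sigma)\theta^*(j)\big)\Big]\ge c\sum_{j\in I}|\theta_B-\theta^*(j)|^2.
$$

The last sum is at least $|J|\,|\theta_B-\theta^\circ|^2$. It is also at least $c\,h(I)$. To see this, for each $T_k$ counted in $h(I)$, pair the $\min\{T_k-a,a'-T_k,\Delta\}$ observations just before it with those just after it. Each pair contributes at least $|\theta_k^*-\theta_{k+1}^*|^2/2$, and each observation is used at most twice.

Combining these bounds with (8),
$$
\mathbb ER(I)^s\le Ce^{-cn}+Cn^{-sd/2}e^{-ch(I)}\sum_Be^{-cn|\theta_B-\theta^\circ|^2}.
$$
The sum over the grid is bounded, and $h(I)\le Kn$. This proves (9). □

For a configuration $\mathbf t$, let $\tau=\{\tau_1<\dots<\tau_m\}$ be its set of values in $\{1,\dots,N-1\}$, and put $\tau_0=0$. Let $P(\tau)$ be the prior probability of this set.

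**Lemma 4.** *If $m<M$, then $P(\tau)\le(m+2)2^{m+1}\prod_{j=0}^mw(\tau_j)$. If $m=M$, then $P(\tau)$ is at most the product $\prod_{j=0}^mw(\tau_j)$ with any one factor omitted.*

**Proof:** Write $w_j=w(\tau_j)$, so that $w_0\le\dots\le w_m\le1/2$. If $m=M$, then $P(\tau)=\prod_{j<m}w_j$, and the claim follows because $w_m$ is the largest factor.

Let $m<M$. A path with set $\tau$ is determined by the numbers $a_j\ge0$ of steps at which it stays at $\tau_j$. If $t_M=N$, its probability is $\prod_jw_j^{1+a_j}$. These terms sum to at most $2^{m+1}\prod_jw_j$.

If $t_M<N$, its probability is $w_m^{-1}\prod_jw_j^{1+a_j}$, and some $a_l\ge1$. Use $w_l/w_m\le1$ to lower $a_l$ by one. Each of the $m+1$ choices of $l$ then contributes at most $2^{m+1}\prod_jw_j$. □

Let $e_k$ be the distance from $T_k$ to $\tau\cup\{0,N\}$, and put
$$h(\mathbf t)=\sum_{k=1}^K\min\{e_k,\Delta\}=\sum_{i:\,I_i\ne\emptyset}h(I_i).$$
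Both $h$ and $\rho$ depend only on $\tau$.

**Lemma 5.** *Let $0\le b<\gamma$. There is $s\in(0,1)$, depending only on $b$ and $d$, with the following property. Let $\tilde R(I)\ge0$ be a function of $(y_n)_{n\in I}$, with $\tilde R(\emptyset)=1$. Suppose that $\tilde R$ satisfies (9) for this $s$ with some constants $c_0,C_0$. Then there are $\lambda,C>0$ such that, for $\Delta\ge C\log N$,*
$$
\mathbb E\Big[\sum_{\mathbf t}(1+\rho(\mathbf t))^be^{\lambda h(\mathbf t)}\frac{p(\mathbf t)}{\omega}\prod_i\tilde R(I_i)\Big]^s\le C.
$$

**Proof:** Put $\alpha=\max\{b,(1+b)/r\}$. The condition $b<\gamma$ says exactly that $\alpha<d/2$. Choose $\eta,s\in(0,1)$ such that
$$\zeta:=1+d/2-\alpha-\eta>1/s.$$
Since $\alpha$ is nonincreasing in $r$, the choice made for the smallest $r$ with $b<\gamma$ serves for all larger $r$.

Take $\lambda=c_0/2$ and group configurations by $\tau$. Let $n_0,\dots,n_m$ be the lengths of the nonempty segments. By independence, the expectation is at most
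$$
\sum_\tau C_0^{m+1}e^{-c_0h/2}\,V(\tau)^s,\qquad V(\tau)=(1+\rho)^b\,\frac{P(\tau)}{\omega}\prod_{j=0}^mn_j^{-d/2}.\tag{10}
$$
We split this sum into two cases.

**1. Every $e_k<\Delta/3$.** Let $z_k$ be the leftmost point of $\tau$ nearest to $T_k$, and put $z_0=0$ and $z_{K+1}=N$. The *blocks* $(z_{k-1},z_k]$ have lengths at least $\Delta_k/3$, and $w(z_k)\le2w(T_k)$. Call the other $q=m-K$ points of $\tau$ *spare*.

In each block, mark the leftmost longest segment. Its length is at least $\Delta_k/(3(q+1))$. Assign to each spare point $v$ the adjacent segment on the side facing away from the marked segment of its block. Let $g_v$ be the length of the assigned segment. This assignment is a bijection between spare points and unmarked segments.

We record three facts.

- **The prior is controlled by the gaps.** We have $N-v\ge g_v$, because either the assigned segment or the marked one lies to the right of $v$. Hence $w(v)\le w(v)^\eta g_v^{\eta-1}$.
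- **Many spare points are costly.** The numbers $1/w(v)$ are distinct integers, each at least $2$. So the product of $w(v)$ over all spare points, or over all but one, is at most $1/q!$.
- **The loss is controlled by the gaps.** Each spare point is joined to an end of its block by unmarked segments. Hence $1+\rho\le(1+h)(q+1)g_{\max}$, where $g_{\max}=1$ if $q=0$.

If $m<M$, apply **Lemma 4** and use $g_{\max}^b\le\prod_vg_v^\alpha$.

If $m=M$, then $q=r$. In **Lemma 4**, omit the factor of a spare point with the smallest gap $g_{\min}$. In our bound this costs a factor at most $g_{\min}$. The cost is absorbed because
$$
\prod_vg_v^\alpha\ge g_{\max}^b\,g_{\min}^{r\alpha-b}\ge g_{\max}^b\,g_{\min}.
$$

In both cases, the marked segments and the factors $w(z_0),\dots,w(z_K)$ cancel $\omega$ up to a factor $C^{q+1}$. Therefore
$$
V(\tau)\le C^{q+1}(1+h)^b(q!)^{-\eta}\prod_vg_v^{-\zeta}.
$$

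The set $\tau$ is determined by the offsets $z_k-T_k$, the ordered list of gaps, and the numbers of spare points on each side of each marked segment. These numbers can be chosen in at most $(q+1)^{2K+2}$ ways. Since $h=\sum_k|z_k-T_k|$, this case contributes to (10) at most
$$
\Big(\sum_{o\in\mathbb Z^K}(1+\|o\|_1)^{sb}e^{-c_0\|o\|_1/2}\Big)\sum_{q\ge0}\frac{C^{q+1}}{(q!)^{s\eta}}\Big(\sum_{g\ge1}g^{-s\zeta}\Big)^q<\infty.
$$

**2. Some $e_k\ge\Delta/3$.** Now $h\ge\Delta/3$. Use the same encoding with the single block $(0,N]$, so that all $m$ points are spare. **Lemma 4** gives $P(\tau)\le C^{m+1}\prod_{j=1}^mw(\tau_j)$, whether or not $m=M$. Also $(1+\rho)^b/\omega\le N^C$. Hence
$$V(\tau)\le N^CC^{m+1}(m!)^{-\eta}\prod_vg_v^{-\zeta}.$$
Summing as before, this case contributes at most $CN^Ce^{-c_0\Delta/6}$. This is bounded once $\Delta/\log N$ is large enough. □

**Lemma 6.** *Fix an integer $x\ge0$ and $\varepsilon\in(0,1)$. There is $C$ such that, if $\Delta\ge C$, then with probability at least $1-\varepsilon$,*
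$$
W(\rho\le x)\le C\qquad\text{and, if }r\ge2,\qquad W(\rho\le x,\ t_{K+1}<N-x)\le C/\Delta.
$$

**Proof:** If $\rho\le x$, all points lie in the windows $[T_k-x,T_k+x]$, and $t_0,\dots,t_{M+1}$ visit every window. The windows contain at most $v=(K+2)(2x+1)$ integers, so there are at most $2^v$ possible sets $\tau$.

Each such set has $K+1$ segments of lengths at least $\Delta_k-2x$. By (9) and Markov's inequality, with probability at least $1-\varepsilon$ all these sets satisfy
$$\prod_iR(I_i)\le C\prod_k\Delta_k^{-d/2}.$$

It remains to bound the prior mass. Let $j$ be the first index in $\{1,\dots,M\}$ with $t_j\ge N-x$, and let $j=M$ if there is none. Then $j\ge K+1$. The points $t_0,\dots,t_{j-1}$ lie in windows $0,\dots,K$ and visit each of windows $0,\dots,K-1$. Since $w(T_k)\le w(T_K)\le1/\Delta$ for $k\le K$, the path $(t_1,\dots,t_j)$ has probability
$$
\prod_{i<j}w(t_i)\le2^j\,p(\mathbf t^*)\,\Delta^{-(j-K-1)}.
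$$
There are at most $v^j$ such paths. For $\Delta\ge4v$, the sum over $j\ge K+1$ is at most $Cp(\mathbf t^*)$.

If $r\ge2$ and $t_{K+1}<N-x$, then $j\ge K+2$, and the sum is at most $Cp(\mathbf t^*)/\Delta$. □

### C.1 Localization when $rd>2$

We use five events, each of probability at least $1-\varepsilon/5$. None of them depends on $Q$. By enlarging the constant in $\Delta\ge C\log N$, we may assume that $\Delta$ exceeds any given constant.

**Step 1: identifying the redundant labels.** Here $\gamma\ge1/2$. Apply **Lemma 2**, and apply **Lemma 5** with $b=1/4$ and $\tilde R=R$. On two events, (6) and Markov's inequality give, for every admissible $Q$,
$$
Q(\mathbf t)\le C\,W(\mathbf t)\prod_ie^{-\mathrm{KL}(Q_i\|\pi_{I_i})},\qquad \sum_{\mathbf t}(1+\rho)^{1/4}W(\mathbf t)\le C.\tag{11}
$$
Hence there are constants $x_0$ and $\ell$ such that
$$Q(\rho>x_0)\le\tfrac13,\qquad Q\Big(\sum_i\mathrm{KL}(Q_i\|\pi_{I_i})>\ell\Big)\le\tfrac13.$$
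So some configuration $\mathbf t'$, depending on $Q$, has $\rho(\mathbf t')\le x_0$ and $\mathrm{KL}(Q_i\|\pi_{I_i'})\le\ell$ for all $i$.

Exactly $K+1$ segments of $\mathbf t'$ join consecutive windows $[T_k-x_0,T_k+x_0]$. Let $\mathcal S=\{i_1<\dots<i_{K+1}\}$ be their labels. For $i\notin\mathcal S$, the segment $I_i'$ is empty or lies inside one window.

**Step 2: redundant factors cannot fit long segments.** The windows contain a bounded number of intervals $I'$. The joint law of the observations in them does not depend on $N$, $M$ or the $T_k$. Neither $\pi$ nor any $\pi_{I'}$ has atoms.

We can therefore choose a constant $\delta>0$ such that, on a third event, each of these measures gives mass at most $e^{-2\ell}/4$ to each ball $B_k=\{|\theta-\theta_k^*|\le\delta\}$. For $i\notin\mathcal S$, (5) then gives
$$Q_i(B_k)\le\frac{\ell+\log2}{2\ell+\log4}=\frac12.$$

Let $I$ be any nonempty interval. Apply (5) again, now to the complement of the ball around $\theta_I^\circ$, which has $\pi_I$-mass $R_\delta(I)/R(I)$. This gives
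$$
R(I)\,e^{-\mathrm{KL}(Q_i\|\pi_I)}\le\bar R(I):=2\sqrt{R(I)R_\delta(I)}\qquad(i\notin\mathcal S).\tag{12}
$$
By Cauchy–Schwarz and (8), $\mathbb E\bar R(I)^s\le Ce^{-c|I|}$, where $s$ is the exponent used in Step 1.

**Step 3: an exponential moment.** For nonempty $I$, put $\tilde R(I)=R(I)+e^{\lambda_1|I|}\bar R(I)$. If $\lambda_1>0$ is small, then $\tilde R$ satisfies (9) with new constants, because $h(I)\le K|I|$. By (11) and (12),
$$
Q(\mathbf t)\exp\Big\{\lambda_1\sum_{i\notin\mathcal S}|I_i|\Big\}\le C\,\frac{p(\mathbf t)}{\omega}\prod_i\tilde R(I_i).
$$
The right side depends on neither $Q$ nor $\mathcal S$.

Put $U(\mathbf t)=h(\mathbf t)+\sum_{i\notin\mathcal S}|I_i|$. **Lemma 5** and Markov's inequality give a fourth event on which every admissible $Q$ satisfies
$$
\sum_{\mathbf t}Q(\mathbf t)\,e^{cU(\mathbf t)}\le C.\tag{13}
$$

**Step 4: locations.** Put $i_0=0$ and $i_{K+2}=M+2$. Define $\kappa(i)=k$ for $i_k\le i<i_{k+1}$. This map is nondecreasing, and its range on $\{1,\dots,M\}$ contains $1,\dots,K$.

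Suppose that $U(\mathbf t)<\Delta/3$. Then Case 1 of **Lemma 5** applies, and every block $(z_{k-1},z_k]$ is longer than $U$. So each of the $K+1$ blocks contains a nonempty segment with label in $\mathcal S$. By counting and order, the $k$-th block contains $I_{i_k}$.

Consequently, for $0\le k\le K+1$, the interval $[t_{i_k},t_{i_{k+1}-1}]$ contains $z_k$ and every $t_i$ with $\kappa(i)=k$. Its length is at most $\sum_{i\notin\mathcal S}|I_i|$. Since $|z_k-T_k|\le h$, we obtain
$$\max_i|t_i-T_{\kappa(i)}|\le U(\mathbf t).$$
The left side of (3) is thus at most $Q(U\ge\min\{x,\Delta/3\})$. Now (13) proves (3).

**Step 5: the labels when $r\ge2$.** By (3), there is a constant integer $x_1$ such that $Q(\max_i|t_i-T_{\kappa(i)}|\le x_1)\ge1/2$.

If $\kappa(K+1)\le K$, this event lies in $\{\rho\le x_1,\ t_{K+1}<N-x_1\}$. On a fifth event, (11) and **Lemma 6** bound the $Q$-mass of that set by $C/\Delta<1/2$, a contradiction.

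Hence $\kappa(K+1)=K+1$. This forces $\mathcal S=\{1,\dots,K+1\}$ and $\kappa(i)=\min\{i,K+1\}$. □

### C.2 Failure when $rd\le2$

We first define a family of configurations for general $r$ and $d$. For integers $1\le q\le\min\{r,2\}$ and $1\le x\le\Delta/8$, let $\mathcal C_{q,x}$ consist of those $\mathbf t$ for which

- $t_k=T_k$ for $k\le K$;
- the segments $I_{K+2},\dots,I_{K+q+1}$ have lengths in $[x,2x)$;
- all later segments are empty.

Every segment of such a configuration lies inside a true regime. Moreover,
$$
|\mathcal C_{q,x}|=x^q,\qquad \rho(\mathbf t)\ge x,\qquad p(\mathbf t)\ge c\,p(\mathbf t^*)\,x^{-\min\{q,r-1\}}\qquad(\mathbf t\in\mathcal C_{q,x}).\tag{14}
$$

Now let $rd\le2$, so that $r\le2$. Define a trial distribution $Q^x$ whose location factor is uniform on $\mathcal C_{r,x}$. Using **Lemma 1**, take its parameter factors to be
$$
Q_k=G_{\theta_k^*,\Delta_k}\ \ (k\le K+1),\qquad Q_i=G_{\theta^*_{K+1},x}\ \ (K+2\le i\le M),\qquad Q_{M+1}=G_{\theta_x,x},
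$$
where $\theta_x=\theta_{K+1}^*+\delta_0x^{-1/2}(1,0,\dots,0)$.

Let $S_n$ be the centred sum of the first coordinate of $\phi$ over the last $n$ observations. If $I$ consists of the last $n<2x$ observations, Taylor's formula gives $\log X_I(\theta_x)\ge\delta_0x^{-1/2}S_n-C$. By (1), (14) and **Lemma 1**,
$$
\tilde{\mathcal L}(Q^x)\ge\Big(r-(r-1)-\frac{rd}2\Big)\log x+\delta_0\xi_x-C\ge\delta_0\xi_x-C,\qquad \xi_x=x^{-3/2}\sum_{n=x}^{2x-1}S_n.
$$

Read backwards from $N$, the last regime has the law of an initial piece of one fixed i.i.d. sequence. For that sequence, Donsker's theorem shows that $\xi_x$ converges in law to a nondegenerate normal variable. So $\{\limsup_x\xi_x\ge a\}$ has positive probability for every $a$. It is a tail event, and therefore has probability one.

It follows that $\max_{x\le\Delta/8}\xi_x\to\infty$ in probability, and hence $\sup\tilde{\mathcal L}\to\infty$ in probability. For any $Q$ as in part (ii) and any fixed $x$, (6) and **Lemma 6** give
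$$
Q(\rho\le x)\le e^{1-\sup\tilde{\mathcal L}}\,W(\rho\le x)=o_p(1).
$$
The bound does not depend on $Q$. This completes the proof of **Theorem 1**. □

## D Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2:** If $(r-1)d<2$, take $q=r$. In this case $r\le2$ and $\gamma=rd/2-1$. Otherwise take $q=1$, and note that $r\ge2$ and $\gamma=d/2$. In both cases, **Lemma 1** and (14) give the deterministic bounds
$$
W(\mathbf t^*)\ge c,\qquad W(\mathcal C_{q,x})\ge c\,x^{\,q-\min\{q,r-1\}-qd/2}=c\,x^{-\gamma}.\tag{15}
$$

For (i), **Lemma 5** gives $\sum_{\mathbf t}(1+\rho)^bW(\mathbf t)\le C$ with probability at least $1-\varepsilon$. On that event, the total mass of $W$ lies between two positive constants. The upper bound follows from Markov's inequality. The lower bound follows from (15), since $\rho\ge x$ on $\mathcal C_{q,x}$.

For (ii), we have $\gamma\le0$. The sets $\mathcal C_{q,x}$ with $x=1,2,4,\dots$ are disjoint, so (15) shows that the total mass of $W$ is at least $c\log\Delta$. By **Lemma 6**, $W(\rho\le x)=O_p(1)$. □

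**Proof of Proposition 1:** Given $t_2,\dots,t_M$, the probability that $t_1=n$ is proportional to
$$w(n)\prod_{j\le n}\frac{f_{\hat\theta_1}(y_j)}{f_{\hat\theta_2}(y_j)},\qquad 0\le n\le t_2.$$
For large $N$ the first two blocks lie in the first regime. Hence $\hat\theta_1$ and $\hat\theta_2$ both equal $\theta_1^*+O_p(N^{-1/2})$. With $\Psi$ as in **Lemma 3** and $\theta^\circ=\theta_1^*$, the logarithm of the product is
$$
(\hat\theta_1-\hat\theta_2)\cdot\sum_{j\le n}\big(\phi(y_j)-\nabla A(\theta_1^*)\big)-n\big[\Psi(\hat\theta_1)-\Psi(\hat\theta_2)\big].
$$
By Kolmogorov's maximal inequality, this is $O_p(1)$ uniformly in $n\le T_1+x$. On the same range, $w(n)$ is of order $1/N$.

If $t_2<T_1-x$, the event $|t_1-T_1|\le x$ has conditional probability zero. Otherwise its at most $2x+1$ locations compete with at least $T_1-x$ locations of comparable weight. The conditional probability is therefore $O_p(1/N)$, uniformly in $t_2,\dots,t_M$. □
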